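# The Exact Order of the Bias of Covariate Adjustment under Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saadati and Tian characterized the graphs in which covariate adjustment on complete cases has no bias. We determine how large the bias can be in every graph. Each edge is given a bound on the risk ratio it can transmit, ranging from "absent" to "unrestricted". We show that the worst-case bias equals the largest weight of a graphical obstruction, up to constant factors that depend only on the graph. The theorem covers latent confounding, selection bias, multiple treatments, post-treatment covariates, and missingness that affects other variables. When values are missing with probability at most ε, the worst-case bias is of order ε^κ, where κ is computable in linear time. For this case we also give an upper bound with explicit constants. For general edge strengths, computing the exponent is NP-hard.

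## 1 Introduction

A common way to estimate a causal effect from incomplete records is to discard the units with missing values and adjust for covariates among the rest. Saadati and Tian [17] gave a necessary and sufficient graphical condition for this to be correct, the *m-adjustment criterion*, and extended it to selection bias. Their theorem builds on criteria for confounding [20] and for selection [3, 4].

Such a criterion treats a faint edge in the same way as a strong one. An analyst can rarely exclude every edge that would violate it, but may know that some of these edges are weak, or that few values are missing. The relevant question is then how much bias is possible.

Later work has studied complete-case regression [12], weighting [11], missingness that changes other mechanisms [5], and the verification of proposed formulas [9]. This work concerns exact validity. The size of the bias has been studied for particular structures, including unmeasured confounding [7], selection [21], and small collider graphs [6, 10, 13]. In linear models it can be obtained by path analysis [15]. For general networks, path and percolation bounds are known for the information that flows forward from a source [8, 16]. We know of no result that gives the order of the adjustment bias in an arbitrary nonparametric causal graph, even without missing data.

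This paper makes the following contributions.

- We determine the worst-case bias of m-adjustment, up to constants, for every graph and all edge strengths (Theorem 1). Taking every edge to be unrestricted gives a necessary and sufficient condition for validity, as in Theorems 1 and 6 of [17], but without the assumption that indicators have no effect on other variables.
- We find the exact order of the bias as a function of the missingness rate. We also bound the bias by twice the probability that the criterion fails in a random subgraph (Theorem 2).
- We show that computing the order for general strengths is NP-hard, and that deciding whether an unbiased set exists is NP-complete.

## 2 Definitions and Related Work

**Models.** Let $G$ be a causal DAG [14] whose nodes include the substantive variables, the missingness indicators, and possibly a selection indicator. Latent common causes are drawn as explicit nodes. A *model* gives each node a finite range and a strictly positive table $P(v\mid pa_v)$. Interventional distributions are given by the truncated factorization. The edge $u\to v$ has *tail* $u$ and *head* $v$.

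Fix disjoint sets of treatments $\mathbf X$, outcomes $\mathbf Y$ and covariates $\mathbf Z$. Let $\mathbf S$ be the set of binary indicators that must equal 1 for a unit to be used. It consists of the indicators of the partially observed variables in $\mathbf X\cup\mathbf Y\cup\mathbf Z$, together with the selection indicator if there is one.

The nodes outside $\mathbf X\cup\mathbf Z\cup\mathbf S$, including the outcomes, are called *free*. We put no bound on the range of a node outside $\mathbf S$. In particular, an indicator that the analysis does not use is treated like any latent variable. This last convention matters only for the lower bounds, and only when such an indicator is an ancestor of $\mathbf X\cup\mathbf Y\cup\mathbf Z\cup\mathbf S$.

**Adjustment.** The m-adjustment and ms-adjustment formulas of [17] are both of the form

$$
\widehat P(\mathbf y\mid \mathbf x)=\sum_{\mathbf z}P(\mathbf y\mid \mathbf x,\mathbf z,\mathbf S=1)\,P(\mathbf z\mid \mathbf S=1). \tag{1}
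$$

The *bias* of a model is the maximum over $\mathbf x$ of the total variation distance between $\widehat P(\cdot\mid\mathbf x)$ and $P(\cdot\mid do(\mathbf x))$. The set $\mathbf Z$ is *valid* if the bias is zero in every model. A *proper causal path* is a directed path from $\mathbf X$ to $\mathbf Y$ that meets $\mathbf X$ only at its start.

**Edge strengths.** As in [7, 21], we measure influence by risk ratios.

**Definition 1 (Worst-Case Bias).** Give each edge $e$ a *strength* $\delta_e\in[0,1]$. A model *obeys* $\delta$ if, for every edge $e=(u\to v)$,

$$
P(v\mid pa_v')\ge(1-\delta_e)\,P(v\mid pa_v)
$$

whenever $pa_v$ and $pa'_v$ differ only at $u$. We write $B(\delta)$ for the supremum of the bias over the models that obey $\delta$.

Thus $e$ transmits a risk ratio of at most $1/(1-\delta_e)$. Strength 0 removes the edge, and strength 1 imposes no restriction. The main theorem of [17] decides whether $B(1,\dots,1)=0$.

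## 3 The Bias of Adjustment under Missing Data

One might expect the bias to be governed by the strongest open path. The following example shows that it is not.

Consider $X\leftarrow U\to Z\leftarrow U'\to Y$, adjust for $Z$, and give every edge strength $\delta$. We will see that the worst-case bias is of order $\delta^4$, as in the linear analysis of [6]. Now add the edge $Z\to Y$, also of strength $\delta$. This opens no new path. Take variables with values $\pm1$, let $U$ and $U'$ be fair, and put

$$
E[X\mid u]=\tau u,\qquad E[Z\mid u,u']=\tau uu',\qquad E[Y\mid u',z]=\tau u'z,\qquad \tau=\delta/2 .
$$

Then $E[Y\mid do(x)]=0$, while $E[Y\mid x,z]=\tau^3x$. The bias has grown to order $\delta^3$, because the new edge stops the errors in different strata from cancelling. The definitions below keep track of this effect.

Add to $G$ a formal node $O$, with an edge $Y\to O$ of strength 1 for each $Y\in\mathbf Y$. The node $O$ is not free. The *weight* of a set of edges $\gamma$ is

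$$
w(\gamma)=\prod_{v\text{ a head in }\gamma}\ \min\{\delta_e: e\in\gamma\text{ has head }v\}.
$$

**Definition 2 (Trek and Blocked Path).** A *trek* is a pair of directed paths that share only their first node. One ends in $\mathbf Y$ and contains no treatment, and the other ends in $\mathbf S$. Either may have length zero. A *blocked path* is a proper causal path that contains a covariate.

**Definition 3 (Piece).** Two edges are *linked* if they have the same head or a common free endpoint. A *piece* is a nonempty set of edges, connected under this relation, in which every free head is also a tail. A piece is *exposed* if it has a head in $\mathbf X$ or contains a directed path from $\mathbf X$ to $\mathbf Z\cup\mathbf S$. Two pieces *overlap* if they have a common head.

**Definition 4 (Web).** A *web* is a list of pieces $\gamma_0,\dots,\gamma_n,\sigma_1,\dots,\sigma_k$, with $n,k\ge0$ and repetitions allowed, that satisfies the following conditions.

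- **(a)** $O$ is a head of $\gamma_0$ and of no other member. Each $\gamma_i$ with $i\ge1$ overlaps an earlier member.
- **(b)** Each $\gamma_i$ is exposed or overlaps a later member.
- **(c)** No two of the $\sigma_j$ overlap. Each $\sigma_j$ is exposed or overlaps no other member.
- **(d)** A covariate that is a head of a member is also a head of a second member or a tail of some member. A treatment that is a head of some $\sigma_j$ is also a tail of some $\sigma_l$.

The weight of a web is the product of the weights of its members.

The $\gamma_i$ come from the first factor of (1), and the $\sigma_j$ from the second. Conditions (a)–(c) describe an association that runs from the outcomes to the treatments. Condition (d) says that it survives the averaging over strata.

We call treks, blocked paths and webs *obstructions*. Let $\omega(\delta)$ be the largest weight of an obstruction, or 0 if there is none.

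**Theorem 1 (Order of the Bias).** *For every $G,\mathbf X,\mathbf Y,\mathbf Z,\mathbf S$ there are constants $0<c\le C<\infty$ such that, for all strengths $\delta$,*

$$
c\,\omega(\delta)\ \le\ B(\delta)\ \le\ C\,\omega(\delta).
$$

The proof is given in Appendix A. The upper bound is uniform over the ranges of the variables. It needs no lower bound on the probability of treatment or of being a complete case.

In the example, the pieces $\gamma_0=\{U'\to Z,\,U'\to Y,\,Y\to O\}$ and $\gamma_1=\{U\to Z,\,U\to X\}$ form a web of weight $\delta^4$. Every web has $X$, $Z$ and $Y$ as heads, and (d) forces $Z$ to be a head twice, so $\omega=\delta^4$. Once $Z\to Y$ is added, all the edges together form a web with one member, and $\omega=\delta^3$.

The theorem also separates sets that the m-adjustment criterion treats alike. Figure 4 of [17] has the edges $V_1\to X\to Y$, $V_1\to Y$, and $V_2\to X,R_1,R_2$, where $R_i$ is the indicator of $V_i$. Both $\{V_1\}$ and $\{V_1,V_2\}$ are valid. Add an edge $V_2\to Y$ of strength $\delta$, give the edges into the indicators strength $\varepsilon$, and leave the others unrestricted. Now neither set is valid, but their worst-case biases are of order $\delta$ and $\delta\varepsilon$ respectively.

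### 3.1 The case of zero bias

To decide whether the bias vanishes, webs can be replaced by walks, which may repeat nodes and edges. An *open walk* is a walk from $\mathbf X$ to $\mathbf Y$, other than a directed path in that direction, whose colliders lie in $\mathbf Z\cup\mathbf S$ and whose interior non-colliders are free.

**Corollary 1.** *$\mathbf Z$ is valid if and only if there is no trek, no blocked path and no open walk.*

The proof is in Appendix B. In the graphs of [17], treks correspond to conditions (c) and (d) of the m-adjustment criterion, and blocked paths and open walks to its conditions (a) and (b).

## 4 Bias as a Function of the Missingness Rate

In this section we assume, as in [17], that no indicator is an ancestor of a substantive variable. The only restriction on the model is that

$$
P(R=0\mid pa_R)\le\varepsilon\quad\text{for all }R\in\mathbf S\text{ and all }pa_R .
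$$

Let $b(\varepsilon)$ be the supremum of the bias over such models.

For $\mathbf K\subseteq\mathbf S$, let $G_{\mathbf K}$ be obtained by deleting the edges into $\mathbf S\setminus\mathbf K$. Call $\mathbf K$ *harmful* if $G_{\mathbf K}$ contains a trek, a blocked path or an open walk. Supersets of harmful sets are harmful. If no set is harmful, then $b(\varepsilon)=0$ by Corollary 1. Otherwise let $\kappa$ be the smallest size of a harmful set.

**Theorem 2 (Missingness Rate).** *Let $\mathbf K$ contain each member of $\mathbf S$ independently with probability $1-(1-\varepsilon)^2$. There is a constant $c>0$, independent of $\varepsilon$, such that for $0<\varepsilon<1$,*

$$
c\,\varepsilon^{\kappa}\ \le\ b(\varepsilon)\ \le\ 2\Pr(\mathbf K\text{ is harmful})\ \le\ 2\binom{|\mathbf S|}{\kappa}(2\varepsilon)^{\kappa}.
$$

The exponent can be read from the graph.

- It is 0 if there is a blocked path, or an open walk that avoids $\mathbf S$.
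- Otherwise it is 1 if there is a trek.
- Otherwise it is the least number of visits to $\mathbf S$ made by an open walk.

A shortest-path search with costs 0 and 1 finds $\kappa$ in linear time. Its states record the current node, the direction of arrival, and whether the walk has been directed so far.

Every exponent occurs. If $Z\in\mathbf Z$ and $\mathbf S=\{R_1,\dots,R_k\}$, then $\kappa=k$ in the graph

$$
X\leftarrow U_0\to R_1\leftarrow U_1\to\cdots\to R_k\leftarrow U_k\to Z\leftarrow L\to Y .
$$

## 5 Computing the Order and Choosing a Set

Unless P = NP, no efficiently computable quantity can replace $\omega$ in Theorem 1.

**Proposition 1.** *Suppose that some edges have strength $\delta$ and the rest have strength 1. It is NP-hard to compute the integer $k$ for which the worst-case bias is of order $\delta^k$ as $\delta\to0$.*

Finding a set with no bias is also hard. Each covariate brings its indicator with it, and the indicator may open a new path.

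**Proposition 2.** *It is NP-complete to decide whether a graph has a valid m-adjustment set of non-latent variables.*

Consequently, unless P = NP, the polynomial-delay listing and the polynomial-time minimization stated in Section 4 of [17] cannot hold for all graphs. The criterion of [17] is not affected. The proofs for Sections 4 and 5 are in Appendix B.

## 6 Conclusion

The m-adjustment criterion describes when the worst-case bias is zero. We have determined the order of that bias for every graph and every choice of edge strengths. The constants in Theorem 1 are not sharp and may be large in large graphs, although Theorem 2 gives an explicit upper bound when only the missingness rate is restricted. We have not determined sharp constants, or whether binary variables always attain the order in Theorem 1.

## Appendix A: Proof of Theorem 1

The proof is a cluster expansion of the kind used in statistical mechanics, organized by the theory of heaps [2, 22]. The lower bound uses parity constructions, in the tradition of [19].

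For a value $\mathbf x$ and a function $f(\mathbf y)$ with $|f|\le1$, let $F$ and $T$ be the means of $f$ under $\widehat P(\cdot\mid\mathbf x)$ and $P(\cdot\mid do(\mathbf x))$. The bias is half the maximum of $|F-T|$. Put

$$
g=P(\mathbf S=1)\,(F-T).
$$

There are finitely many pieces. By Dickson's lemma, there is therefore a finite list of webs such that the members of any web include, as a multiset, those of a listed web. Let $\mathcal L$ consist of these webs and all treks and blocked paths. It does not depend on $\delta$, and $\omega(\delta)$ is the largest weight in $\mathcal L$.

### A.1 An expansion of the adjustment formula

Consider a finite set of *letters*, each with an underlying piece and a value. Letters overlap when their pieces do, so each letter overlaps itself. A letter with head $O$ is a *root*. The value of a letter is a polynomial in some parameters, with no constant term unless the letter is a root. It may depend on $\mathbf z$, and it may depend on $\mathbf x$ only if the piece has an endpoint in $\mathbf X$.

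A non-root piece with an endpoint in $\mathbf X$ is exposed. Indeed, from a tail in $\mathbf X$ we can follow edges through free heads until we reach a head in $\mathbf X\cup\mathbf Z\cup\mathbf S$.

Let $\Xi(\mathbf x,\mathbf z)$ be the sum, over all sets of pairwise non-overlapping non-root letters, of the product of their values. Let $N(\mathbf x,\mathbf z)$ be the same sum over the non-overlapping sets that contain exactly one root.

A *heap* is a word, considered up to exchanges of adjacent non-overlapping letters. An occurrence of a letter is *initial* if it overlaps no earlier occurrence, and *final* if it overlaps no later one. We use the following inversion theorem [2, 22].

> Let $\mathcal Q$ be a set of non-root letters, and let $\Xi_{\mathcal Q}$ be the sum defining $\Xi$, restricted to subsets of $\mathcal Q$. Then $\Xi_{\mathcal Q}/\Xi=\sum_h(-1)^{|h|}\,\mathrm{value}(h)$ as formal power series. The sum is over the heaps of non-root letters that have no initial letter in $\mathcal Q$.

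**Lemma 1.** *As formal power series,*

$$
\frac{N(\mathbf x,\mathbf z)\,\Xi(\mathbf x',\mathbf z)}{\Xi(\mathbf x,\mathbf z)}=\sum(-1)^n\prod_{i=0}^n\gamma_i(\mathbf x,\mathbf z)\prod_{j=1}^k\sigma_j(\mathbf x',\mathbf z). \tag{2}
$$

*The sum is over pairs consisting of a heap $\gamma_0\cdots\gamma_n$ and a set $\{\sigma_1,\dots,\sigma_k\}$ of letters that satisfy (a), (c), and (b) for $i\ge1$.*

*Proof.* For each root $\gamma_0$, apply the inversion theorem to the letters that do not overlap $\gamma_0$. Multiplying by $\Xi(\mathbf x',\mathbf z)$ gives the right side of (2), summed over all pairs that satisfy (a) and have non-overlapping $\sigma_j$.

Mark the exposed $\sigma_j$, and group the pairs by the marked heap $\gamma_0\cdots\gamma_n\sigma_1\cdots\sigma_k$. A pair violates the remaining conditions exactly when this heap has an occurrence that is final, not initial, and not exposed. Fix one such occurrence for each such heap.

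Moving this occurrence between the $\gamma$'s and the $\sigma$'s preserves (a), because the earlier occurrence that it overlaps is not final and so is one of the $\gamma$'s. It keeps the $\sigma$'s non-overlapping, because they are all final. It does not change the product of the values, and it reverses the sign. Hence these pairs cancel. ∎

In both applications below there is a product distribution $P_0$ such that

$$
\begin{aligned}
P(\mathbf x,\mathbf z,\mathbf S=1)&=P_0(\mathbf x,\mathbf z,\mathbf S=1)\,\Xi(\mathbf x,\mathbf z),\\
\sum_{\mathbf y}f(\mathbf y)P(\mathbf y,\mathbf x,\mathbf z,\mathbf S=1)&=P_0(\mathbf x,\mathbf z,\mathbf S=1)\,N(\mathbf x,\mathbf z).
\end{aligned}\tag{3}
$$

Then $P(\mathbf S=1)F$ equals $P_0(\mathbf S=1)$ times the $P_0$-average of (2) over $\mathbf x'$ and $\mathbf z$.

### A.2 The lower bound

It suffices to show that $B(\delta)$ is at least a constant times the weight of each obstruction in $\mathcal L$. If the edges of an obstruction contain a trek or a blocked path, then that trek or path has at least the same weight. We may therefore assume that a trek meets $\mathbf S$ only at its end, that a blocked path avoids $\mathbf S$, and that the edges of a web contain neither.

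**Treks and blocked paths.** Let all nodes take values $\pm1$. Along each edge $e$ of the obstruction, let the head equal the tail with probability $(1+\tau_e)/2$, where $\tau_e=\delta_e/2$. Let all other nodes be independent fair signs. This model obeys $\delta$. Let $f$ be the outcome at the end of the obstruction, and set all treatments to $+1$.

For a blocked path, $T=\prod\tau_e$ and $F=0$.

For a trek, $T=0$. Follow the trek from the outcome to the first node that is not free. If this node is a treatment, then $F$ is the product of the $\tau_e$ up to it. Otherwise $F=E[f\mid\mathbf S=1]=\prod\tau_e$. In every case $|F-T|\ge\prod\tau_e$.

**Webs: the model.** Create one *term* for each member of the web and each head $v$ of that member. The term *involves* $v$ and the tails of the member's edges into $v$. Each node outside $\mathbf S$ is a vector of $\pm1$ bits. Each term is the product of the factors assigned to it by the following rules.

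1. For each free node, and each two terms of the same member that involve it, a new bit of that node occurs in these two terms.
2. For each term whose head is a covariate, (d) supplies another term that involves this covariate. A new bit of the covariate occurs in these two terms. We do the same for each term of a $\sigma_j$ whose head is a treatment, taking the second term from some $\sigma_l$.
3. For each term of a $\gamma_i$, and each treatment that it involves, a new bit of that treatment occurs in this term alone.
4. Each treatment has one further bit, its *switch*. Each term of a $\sigma_j$ is multiplied by the indicator that the switches of all treatments it involves equal $-1$.

Let $\mathbf x$ have all bits equal to $+1$, and let $f$ be the term with head $O$. Give each of the $q$ other terms $\chi$ a parameter $s_\chi$. With $P_0$ uniform, set

$$
P(v\mid pa_v)=P_0(v)\Big(1+\sum_{\chi\text{ with head }v}s_\chi\,\chi\Big).
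$$

For a node in $\mathbf S$, this formula defines the probability of the value 1. For any other node the rows sum to one, because each term contains a bit of its own head.

Let $d_\chi$ be the least strength among the member's edges into the head of $\chi$. Then $\prod d_\chi$ is the weight of the web. Changing a parent $u$ of $v$ affects only terms with $d_\chi\le\delta_{u\to v}$. Hence the model is positive and obeys $\delta$ whenever $|s_\chi|\le d_\chi/(3q)$ for all $\chi$.

We show that the coefficient of $\prod_\chi s_\chi$ in $g$ is nonzero.

**The coefficient in $P(\mathbf S=1)F$.** By rule 1 and the connectedness of pieces, a product of distinct terms survives averaging over the free nodes only if it consists of whole members. Thus (3) holds, with the members as letters.

Consider a pair in (2) that uses each member once and has nonzero average. Each member must keep its original role:

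- By rule 3, an exposed $\gamma_i$ cannot be evaluated at $\mathbf x'$.
- By rule 4, an exposed $\sigma_j$ cannot be evaluated at $\mathbf x$.
- An unexposed $\sigma_j$ overlaps nothing, so (a) keeps it out of the heap.
- An unexposed $\gamma_i$ with $i\ge1$ overlaps another member, so (c) keeps it in the heap.

All these pairs therefore have sign $(-1)^n$. In their products, the bits of rules 1 and 2 cancel and those of rule 3 equal 1. Only the switch indicators remain, and their average is positive. The web itself is one such pair, so the coefficient is nonzero.

**The coefficient in $P(\mathbf S=1)T$.** Each of $T$ and $P(\mathbf S=1)$ is affine in the table of a node $v$. The first depends on this table only if the edges of the web contain a treatment-free directed path from $v$ to $\mathbf Y$. The second depends on it only if they contain a directed path from $v$ to $\mathbf S$.

If two members overlap at $v$, a nonzero coefficient requires both paths, and these contain a trek.

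If no members overlap, then $n=0$ and $\gamma_0$ is exposed. By rule 1, every monomial of $T$ contains all the parameters of $\gamma_0$. So, unless $T=0$, every head of $\gamma_0$ other than $O$ has a treatment-free directed path to $\mathbf Y$. Since $\gamma_0$ is exposed, this gives a blocked path or a trek.

We have excluded treks and blocked paths, so the coefficient is zero.

**Conclusion.** The mixed derivative of $g$ in all $q$ parameters is nonzero at 0. It therefore has constant sign, and is bounded away from zero, on a cube $[0,\eta]^q$. Here $\eta\le1/(3q)$ depends only on the web.

The integral of this derivative over $\prod_\chi[0,\eta d_\chi]$ is an alternating sum of the values of $g$ at the $2^q$ corners. At some corner, then, $|F-T|\ge|g|\ge c\prod d_\chi$, where $c>0$ depends only on the web. ∎

### A.3 The upper bound

Fix a model that obeys $\delta$, and fix $\mathbf x$ and $f$. Order the edges into each node $v$ as $e_1,\dots,e_d$, by nondecreasing strength. Write $\langle e_j\rangle=\{e_j,\dots,e_d\}$. Let $\theta_v^j$ be the table of $v$ with the tails of $e_1,\dots,e_j$ frozen at fixed reference values. Introduce one parameter for each edge, and put

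$$
\theta_v(t)=\theta_v^d+\sum_{j=1}^d t_{e_j}\,(\theta_v^{j-1}-\theta_v^j).
$$

The rows sum to one for every $t$. At $t=1$ we have the given model, and at $t=0$ a product distribution $P_0$. Now $g$ is a rational function of $t$.

Say that a monomial *covers* an obstruction if it has a separate factor $t_e$ for each member and each head $v\ne O$ of that member, such that $\langle e\rangle$ contains the member's edges into $v$. A trek or blocked path counts as a single member. The product of the corresponding $\delta_e$ is then at most the weight of the obstruction.

**Lemma 2.** *Every monomial in the Taylor series of $g$ at 0 covers an obstruction in $\mathcal L$.*

*Proof.* Let $\mu$ be a monomial that covers no trek and no blocked path. Set to zero all parameters that do not occur in $\mu$. This leaves the coefficient of $\mu$ unchanged. The tables now respect the subgraph $H$ formed by the sets $\langle e\rangle$ with $t_e$ in $\mu$, and $H$ contains no trek or blocked path. We show that every remaining monomial of $g$ covers a web.

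*Step 1: letters.* By splitting over the values of the parents, write $\theta_v(t)/\theta_v^d$ as 1 plus a sum of *atoms*. An atom is a parameter $t_e$ times a product of one-variable factors, one for $v$ and one for each tail in $\langle e\rangle$. Its factor at the head $v$ has $P_0$-mean zero. Write $f$ in the same way, as a sum of atoms with head $O$, tails $\mathbf Y$, and no parameter.

Multiply out the tables and average over the free nodes. At each free node use the moment–cumulant formula: the mean of a product is the sum, over the partitions of its factors, of the product of the joint cumulants of the blocks. The chosen blocks divide the atoms into connected groups.

Take as letters all such groups. A letter is thus a set of atoms with distinct heads, together with partitions at the free nodes whose blocks connect them. Its value is the product of its parameters, its cumulants, and its factors at $\mathbf x$, $\mathbf z$ and $\mathbf S=1$. With these letters, (3) holds.

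If the factor of a free head is alone in its block, the value is zero, and we discard the letter. The edges of every other letter form a piece, so Lemma 1 applies.

*Step 2: webs.* Average (2) over $\mathbf x'$ and $\mathbf z$. A pair that violates (d) has an isolated factor of mean zero, so it contributes nothing. Every other pair is a web, and its monomial covers that web, unless (b) fails for $\gamma_0$.

Condition (b) fails for $\gamma_0$ exactly when $n=0$, the root is unexposed, and no two letters overlap. Let $Q_1$ be the total contribution of these pairs to $P(\mathbf S=1)F$. It remains to prove that $Q_1=P(\mathbf S=1)T$.

*Step 3: the remaining pairs.* Let $\mathbf A$ be the set of nodes with a treatment-free directed path to $\mathbf Y$ in $H$. Let $\mathbf D$ be the set of ancestors of $\mathbf S$ in $H$, including $\mathbf S$. These sets are disjoint, because $H$ has no trek.

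Modify the model so that the tables of $\mathbf A$ read $\mathbf x$ in place of their treatment parents. In the modified model, $\mathbf A$ and $\mathbf D$ are disjoint ancestral sets. The mean $Q_2$ of $f\cdot1(\mathbf S=1)$ in this model is therefore $P(\mathbf S=1)T$.

Expand $Q_2$ as in Step 1. It is a sum over non-overlapping families of letters with one root. Atoms with head in $\mathbf A$ are evaluated at $\mathbf x$, and all others at $\mathbf x'$.

Consider a family that contributes to $Q_1$ or to $Q_2$. Every head outside $\mathbf S\cup\{O\}$ must be a tail of another atom, which we call its *successor*. For a free head, we can choose the successor in the same letter. For a treatment, we can choose it to be evaluated at $\mathbf x'$. Following successors leads to $\mathbf S$ or to $O$.

A chain of successors that leads to $O$ contains no treatment. Otherwise, the successor of its last treatment would have its head in $\mathbf A$ and be evaluated at $\mathbf x'$. This is impossible in $Q_2$. In $Q_1$ this successor lies outside the root, so the chain must later change letters at a covariate. That gives a blocked path.

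Hence every head lies in $\mathbf A\cup\{O\}$ or in $\mathbf D$. The free parents of nodes in $\mathbf A\cup\{O\}$ lie in $\mathbf A$, and those of nodes in $\mathbf D$ lie in $\mathbf D$. So each letter has all its heads on one side.

A letter with heads in $\mathbf A\cup\{O\}$ is unexposed, since $H$ has no blocked path or trek. Thus the root is unexposed and is evaluated at $\mathbf x$ in both sums. The other letters on that side have no endpoint in $\mathbf X$. The letters with heads in $\mathbf D$ are evaluated at $\mathbf x'$ in both sums. The two sums have the same nonzero terms, so $Q_1=Q_2$. ∎

**From monomials to a uniform bound.** Let $m\ge1$ bound the number of edges, and put $r=1/(8m)$. Edges of strength 0 can be deleted. Call $e$ *weak* if $\delta_e\le r/2$, and set $t_e=1$ for all other edges. Let $P_*$ be the positive model obtained when the weak parameters are zero. If $v$ has $k$ weak incoming edges, its table in $P_*$ is $\theta_v^k$.

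For $j\le k$, Definition 1 gives

$$
|\theta_v^{j-1}-\theta_v^j|\le\delta_{e_j}(1-r/2)^{-m}\,\theta_v^k\le2\delta_{e_j}\theta_v^k .
$$

Let the weak parameters be complex, with $|t_e|\le r/\delta_e$. Every full or truncated product of tables then differs from its value under $P_*$ by a relative error of at most $e^{2mr}-1<1/3$. No denominator of $g$ vanishes on this polydisc, and

$$
|g|\le\Big(\tfrac43\cdot2+\tfrac{16}9\Big)P_*(\mathbf S=1)\le5P_*(\mathbf S=1).
$$

By Cauchy's estimate, the coefficient of a monomial $t^\nu$ in the weak parameters has modulus at most

$$
5P_*(\mathbf S=1)\prod_e(\delta_e/r)^{\nu_e}. \tag{4}
$$

Let $\mathcal M$ be the set of minimal monomials that cover an obstruction in $\mathcal L$. Their number and degrees are bounded independently of $\delta$, and each has value at most $\omega(\delta)$ at $t=\delta$.

Suppose that $t^\nu$ is not divisible by the weak part of any monomial in $\mathcal M$. Its coefficient is a rational function of the other parameters, regular both where they all equal 0 and where they all equal 1. By Lemma 2 it vanishes near the first point. It therefore vanishes at the second.

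Now sum (4) over the multiples of the weak part of each monomial in $\mathcal M$. Since $\delta_e/r\le1/2$, each sum is at most $2^m$ times its first term. Restoring the factors of the other edges costs only a constant, because their strengths exceed $r/2$. Hence $|g(1)|\le C'P_*(\mathbf S=1)\,\omega(\delta)$.

Finally, $P(\mathbf S=1)\ge\frac23P_*(\mathbf S=1)$, so $|F-T|\le\frac32C'\omega(\delta)$. ∎

## Appendix B: Remaining Proofs

Write $\mathbf Y_{\mathbf x}$ for the counterfactual outcome in a structural model with independent noise variables.

**Lemma 3.** *If there is no trek, blocked path or open walk, then $\mathbf Y_{\mathbf x}\perp\mathbf S$ and $\mathbf Y_{\mathbf x}\perp\mathbf X\mid\mathbf Z,\mathbf S$. This requires neither positivity nor binary $\mathbf S$.*

*Proof.* Since there is no trek, $\mathbf Y_{\mathbf x}$ and $\mathbf S$ are functions of disjoint sets of noise variables. This proves the first claim.

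Let $\mathbf M$ be the set of non-treatment nodes on proper causal paths. All of them are free. Let $\mathbf J=(Pa(\mathbf M)\cup\mathbf Y)\setminus(\mathbf M\cup\mathbf X)$. No node of $\mathbf J$ descends from $\mathbf X$, so $\mathbf Y_{\mathbf x}$ is a function of $\mathbf J$ and the noise variables of $\mathbf M$.

Suppose that one of these arguments, outside $\mathbf Z\cup\mathbf S$, is d-connected to $\mathbf X$ given $\mathbf Z\cup\mathbf S$. By the walk form of d-separation [18], it is reached from $\mathbf X$ by a walk whose colliders are in $\mathbf Z\cup\mathbf S$ and whose non-colliders are not. Keep the part after the last visit to $\mathbf X$, and drop the noise node if there is one. Then continue along a directed path through $\mathbf M$ to $\mathbf Y$.

The resulting walk is not directed. It either visits $\mathbf J$, or reaches a node of $\mathbf M$ against an arrow. It is therefore an open walk, which is a contradiction. ∎

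**Proof of Corollary 1.** If none of the three exists, Lemma 3 gives

$$
\widehat P(\mathbf y\mid\mathbf x)=\sum_{\mathbf z}P(\mathbf Y_{\mathbf x}=\mathbf y\mid\mathbf z,\mathbf S=1)P(\mathbf z\mid\mathbf S=1)=P(\mathbf Y_{\mathbf x}=\mathbf y).
$$

For the converse, by Theorem 1 it suffices to turn an open walk into a web. Append the edge to $O$, and cut the walk at each collider in $\mathbf Z$. Let $\gamma_0,\dots,\gamma_n$ be the edge sets of the segments, starting from $O$.

Each segment is a piece, consecutive segments overlap, and every covariate head is a head of two segments. The walk begins either with an edge into $\mathbf X$ or with a directed path to its first collider, so $\gamma_n$ is exposed. This is a web with $k=0$. ∎

**Proof of Theorem 2.** *Lower bound.* Take a harmful set $\mathbf K$ of size $\kappa$. A shortest open walk in $G_{\mathbf K}$, if there is one, visits each node of $\mathbf S$ at most once. Give the edges into $\mathbf S$ strength $\varepsilon/(2m)$, and all other edges strength 1. The trek, the blocked path, or the web obtained from this walk has weight at least $(\varepsilon/2m)^\kappa$.

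By Theorem 1, some model with these strengths has bias at least $c\,\varepsilon^\kappa$. For each $R\in\mathbf S$, the minimum of $P(R=1\mid pa_R)$ in this model is at least $1-\varepsilon/2$ times its maximum. Multiply this function by a constant so that its maximum becomes $1-\varepsilon/2$. Then $P(R=0\mid pa_R)\le\varepsilon$, and neither $P(\cdot\mid\mathbf S=1)$ nor the causal effect has changed.

*Upper bound.* We adapt the two-copy argument of disagreement percolation [1]. Realize the model structurally, and give each $R\in\mathbf S$ an independent *gate* that is open with probability $\varepsilon$. If the gate is closed, then $R=1$. If it is open, then $R=0$ with probability $P(R=0\mid pa_R)/\varepsilon$.

Take two independent copies of the model, and mark the second with primes. Let $\mathbf K$ be the set of indicators whose gate is open in at least one copy. For a set $\mathcal A$ of outcome values, put

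$$
\Delta=1(\mathbf Y_{\mathbf x}\in\mathcal A)-1(\mathbf Y'_{\mathbf x}\in\mathcal A).
$$

Given $\mathbf K$, the pairs of variables form a structural model on $G_{\mathbf K}$ that is invariant under exchanging the copies. If $\mathbf K$ is not harmful, Lemma 3 applies to this paired model. Together with the symmetry, it shows that $E[\Delta\mid\mathbf K,\mathcal E]=0$ for each of the events

$$
\mathcal E=\{\mathbf S=1\},\qquad \mathcal E=\{\mathbf X=\mathbf x,\ \mathbf Z=\mathbf Z'=\mathbf z,\ \mathbf S=\mathbf S'=1\}.
$$

Hence $|E[\Delta\mid\mathcal E]|\le P(\mathbf K\text{ is harmful}\mid\mathcal E)$.

Given the values of all nodes in one copy, with $\mathbf S=1$, the gates of that copy are independent. Each is open with probability $1-(1-\varepsilon)/P(R=1\mid pa_R)\le\varepsilon$. Under either event, $\mathbf K$ is therefore stochastically smaller than the random set in the theorem. Write $\Phi$ for the probability that the latter is harmful. We obtain

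$$
\begin{aligned}
|P(\mathbf Y_{\mathbf x}\in\mathcal A\mid\mathbf S=1)-P(\mathbf Y_{\mathbf x}\in\mathcal A)|&\le\Phi,\\
|P(\mathbf Y\in\mathcal A\mid\mathbf x,\mathbf z,\mathbf S=1)-P(\mathbf Y_{\mathbf x}\in\mathcal A\mid\mathbf z,\mathbf S=1)|&\le\Phi .
\end{aligned}
$$

Average the second line over $P(\mathbf z\mid\mathbf S=1)$ and add the first. This gives $b(\varepsilon)\le2\Phi$. The last inequality of the theorem is a union bound, since a harmful set has at least $\kappa$ elements. ∎

**Proof of Proposition 1.** Take an instance of Set Cover, with sets $C_j$ whose union is $\{1,\dots,n\}$ and with optimum $\ell$. Start from the path

$$
X\leftarrow U_0\to Z_1\leftarrow U_1\to\cdots\to Z_n\leftarrow U_n\to Y .
$$

For each $j$, add $W_j\to W_j'\to Y$, and add $Z_i\to W_j$ for all $i\in C_j$. Let $\mathbf Z=\{Z_1,\dots,Z_n\}$ and $\mathbf S=\emptyset$. The edges into the $Z_i$ and the $W'_j$ have strength $\delta$, and the others have strength 1.

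There is no trek or blocked path. A web must link $Y\to O$ to $U_0\to X$, so it contains the whole displayed path. This contributes $\delta^n$.

By (d), each $Z_i$ is either a head of a second member, or the tail of an edge $Z_i\to W_j$. In the second case, the member containing that edge also contains $W_j\to W_j'$. Suppose that $a$ indices are of the first kind and that $a'$ distinct sets are used. Then the weight is at most $\delta^{n+a+a'}$, and $a+a'\ge\ell$.

Conversely, the path, the edge $Y\to O$, and the edges belonging to an optimal cover form a web with one member and weight $\delta^{n+\ell}$. By Theorem 1, the exponent is $n+\ell$. ∎

**Proof of Proposition 2.** Corollary 1 shows that the problem is in NP. We reduce from 3-SAT.

Start with $X\to Y$ and $X\leftarrow Z_0\leftarrow L\to Y$, where $L$ is latent and the other three nodes are fully observed. For each clause $c$, add the path

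$$
X\leftarrow Z_{c1}\leftarrow Z_{c2}\leftarrow Z_{c3}\to Y .
$$

Its interior nodes are partially observed and stand for the three literals of $c$.

For each Boolean variable $v$, add latent nodes $A_v,B_v,C_v$, with edges $A_v\to X$ and $C_v\to Z_0$. The indicator of a positive occurrence of $v$ has parents $A_v$ and $B_v$. The indicator of a negative occurrence has parents $B_v$ and $C_v$.

No choice of $\mathbf Z$ produces a trek or a blocked path. A valid set must contain $Z_0$ and at least one literal of each clause. For such a set, an open walk exists exactly when one can cross from some $A_v$, through $B_v$ and $C_v$, to $Z_0$. This happens exactly when $\mathbf Z$ contains both a positive and a negative occurrence of $v$. A valid set therefore exists if and only if the formula is satisfiable. ∎
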